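\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}

\title{Domination and the role of the norm\\ in competitive on-line prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For analytic prediction rules of $m$ variables, metric entropy gives a regret term of order $\log^{m+1}(rN)$, where $r$ is the competitor's norm and $N$ the number of observations. We show that this is the true order, until it reaches $N$, when $m\ge2$, but not when $m=1$. The reason is that on the line one can compete with all polynomials of degree $J$, with no bound on the coefficients or the signals, at the optimal regret $J\log(1+N/J)$. We use these results to answer Vovk's questions about domination between benchmark classes. On the circle, every strategy that is optimal for an analytic class is optimal for the H\"older classes to within a logarithm. In several variables a power of $N$ is lost, and we find it. No Banach space dominates all H\"older classes, but a Hilbert space can come within any factor that tends to infinity.
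\end{abstract}

\section{Introduction}

In competitive on-line prediction one fixes a Banach space of prediction rules and looks for a strategy whose loss exceeds that of each rule by a small regret term, which may depend on the rule's norm. Vovk \cite{V06} derived such terms from metric entropy for spaces of all sizes, and then asked which space one should choose. In his terminology, one space \emph{dominates} another if a strategy that competes well with the first is bound to compete well with the second. He hoped for one space, or very few, dominating many natural ones. His estimates suggested that small dense spaces are the safer choice, but that passing from analytic to H\"older functions may cost half of the smoothness. He stressed that he was comparing upper bounds only, and put lower bounds first in importance among the problems left open.

The optimal rates for H\"older classes have since been found \cite{RS,GG}, and there are strategies designed to adapt to smoothness \cite{LGW}. This does not settle the question of domination. The analytic functions that approximate a H\"older function have exponentially large norms, so we need the optimal regret as a function of both the norm and the horizon. We find this function. It has different forms for one variable and for several.

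After fixing the protocol in \S\ref{sec:protocol}, we state our main positive result in \S\ref{sec:poly}: in polynomial regression on the line the competitor's norm can be removed from the regret term altogether. No fixed net can achieve this, and for general features it is impossible already in dimension two \cite{CQRZ}. The proof, in \S\ref{sec:net}, builds a net on-line from the geometry of the zeros of the unknown polynomial.

Lower bounds are prepared in \S\ref{sec:reality}. In \S\ref{sec:norm} we determine, to within a constant factor, the minimax regret for balls of every radius in a family of spaces that includes the periodic analytic classes and the space of the periodic Gaussian kernel. In \S\ref{sec:domination} we define domination in terms of optimal guarantees and compute what these spaces give for H\"older classes. We also show that smoother H\"older classes do dominate rougher ones when the bounds are tight, a question raised in \cite{V06}, \S9, and decide whether one space can dominate them all. Open problems are collected in \S\ref{sec:conclusion}.

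\section{Protocol and notation}\label{sec:protocol}

In round $n=1,2,\ldots$ Reality announces a signal $x_n\in\X$, Predictor answers with $\mu_n\in\R$, and Reality announces $y_n\in[-1,1]$. For a strategy $\sigma$ of Predictor and a prediction rule $F:\X\to\R$ put
\[
 L_n(\sigma):=\sum_{i=1}^n(y_i-\mu_i)^2,\qquad
 L_n(F):=\sum_{i=1}^n(y_i-F(x_i))^2 .
\]
The \emph{regret} of $\sigma$ against a class $\mathcal A$ at horizon $N$ is the supremum of $L_n(\sigma)-L_n(F)$ over $0\le n\le N$, over $F\in\mathcal A$ and over Reality's moves. Its infimum over $\sigma$ is the \emph{minimax regret} $R_N(\mathcal A)$. Always predicting $0$ shows that $R_N(\mathcal A)\le N$.

The unit ball of a Banach space $\FF$ is $U_\FF$, and $\log$ is the binary logarithm. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ means equality to within such constants. They are universal in \S\S\ref{sec:poly}--\ref{sec:reality}, except in Corollary~\ref{cor:finite}. Elsewhere they may depend on the function spaces involved, but never on the horizon or the norm.

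\subsection*{Aggregating algorithm}

\begin{lemma}[\cite{V06}, Lemma 1]\label{lem:AA}
Given countably many strategies $\sigma_i$ with positive weights $w_i$, $\sum_iw_i\le1$, some strategy $\sigma$ with predictions in $[-1,1]$ satisfies $L_n(\sigma)\le L_n(\sigma_i)+8\ln(1/w_i)$ for all $n$ and $i$.
\end{lemma}

We call $\sigma$ the \emph{mixture} of the $\sigma_i$.

\section{Polynomial benchmark classes}\label{sec:poly}

\begin{theorem}\label{thm:poly}
Let $\X=\R$. Predictor has a strategy $\sigma$, with predictions in $[-1,1]$, such that
\begin{equation}\label{eq:poly}
 L_N(\sigma)\le L_N(P)+CJ\ln\left(1+\frac NJ\right)
\end{equation}
for all $N,J\ge1$ and all real polynomials $P$ of degree at most $J$. For every $N$ and $J$ the regret term is optimal to within a universal factor. Both statements also hold for trigonometric polynomials.
\end{theorem}

The theorem rests on the following substitute for a net. A \emph{decoder} is a map from finite sequences of complex numbers to $\mathbb C$.

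\begin{proposition}\label{prop:net}
For all $N,J\ge1$ and $\epsilon\in(0,1/2]$ there is a family $\mathcal D$ of decoders with
\[
 \ln|\mathcal D|\le CJ\left(\ln\frac1\epsilon+\ln\left(1+\frac NJ\right)\right)
\]
and the following property. For every complex polynomial $P$ of degree at most $J$ and all $z_1,\ldots,z_N\in\mathbb C$, some $v\in\mathcal D$ satisfies
\[
 |v(z_1,\ldots,z_n)-P(z_n)|\le\epsilon
 \quad\text{for all $n\le N$ with $|P(z_n)|\le1$.}
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For $J,k\ge1$ let $\mathcal D_{J,k}$ be the family for degree $J$, horizon $2^kJ$ and accuracy $2^{-k}$. Turn each $v\in\mathcal D_{J,k}$ into the strategy that predicts $3\operatorname{Re}v(x_1,\ldots,x_n)$, clipped to $[-1,1]$. Give it weight $2^{-J-k}/|\mathcal D_{J,k}|$, and let $\sigma$ be the mixture.

If $N\le J$, (\ref{eq:poly}) follows from $L_N(\sigma)\le4N$. Otherwise put $k:=\lceil\log(N/J)\rceil$ and take the decoder that serves $P/3$ on the given signals. In a round with $|P(x_n)|>3$ the polynomial loses more than $4$, and the decoder's strategy at most $4$. In any other round the strategy loses at most $12\cdot2^{-k}$ more than the polynomial. Hence $L_N(\sigma)-L_N(P)\le12J+CJk$, which is (\ref{eq:poly}).

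A trigonometric polynomial of degree $J$ has the form $e^{-iJx}\tilde P(e^{ix})$ with $\deg\tilde P\le2J$, so the same argument applies with $z_n:=e^{ix_n}$. Optimality follows from Lemma~\ref{lem:cube} below, since both kinds of polynomials take arbitrary values at $\min(J,N)$ points.
\end{proof}

The norm can be removed for any finite system of analytic functions of one variable.

\begin{corollary}\label{cor:finite}
If $V$ is a finite-dimensional linear space of functions that are real-analytic on $[0,1]$, then $R_N(V)=O(\ln N)$.
\end{corollary}

\begin{proof}
Fix a norm on $V$ and a unit vector $F_0$. Take an ellipse around $[0,1]$ that avoids the zeros of $F_0$ and on and inside which all members of $V$ are analytic. For $F$ near $F_0$ write $F=p_Fu_F$, where $p_F$ is the monic polynomial whose zeros are those of $F$ inside the ellipse. The power sums of these zeros are $\frac1{2\pi i}\oint z^kF'/F\,dz$. So, near $F_0$, $p_F$ has constant degree and is a Lipschitz function of $F$. Then $u_F$ is a Lipschitz function of $F$ in the uniform norm on the ellipse, hence inside it, and is bounded away from $0$.

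Cover the unit sphere by finitely many such neighbourhoods and discretize them. We obtain a number $J$ and, for each $N\ge2$, a set of $N^{O(1)}$ functions $u$ with $1/C\le|u|\le C$, such that every $F\in V$ equals $Pu(1+\eta)$ on $[0,1]$ with $\deg P\le J$ and $|\eta|\le1/N$. Where $|F|\le3$ we have $|P|\le6C$ and $|F-Pu|\le6/N$. Apply Proposition~\ref{prop:net} to $P/(6C)$ with $\epsilon:=1/N$, and mix over the pairs $(u,v)$ as in the previous proof.
\end{proof}

\subsection*{Comparison with known results}

For linear regression with $d$ features, the regret term of \cite{V01,AW} involves the norm of the competitor and the size of the features. Metric entropy makes the dependence on the norm logarithmic (\cite{V06}, \S8). Bounds free of both quantities are known when all signals are announced in advance \cite{BKMTW}, and Gaillard et al.\ \cite{GGHS} obtain $d\ln(1+N/d)+d$ in that case. They asked whether the advance knowledge is needed. Chen et al.\ \cite{CQRZ} showed that it is not for $d=1$, whereas for $d\ge2$ the regret without it is linear in $N$. Their positive results for $d\ge2$ assume that the signals are random with bounded conditional densities. Theorem~\ref{thm:poly} attains the order of \cite{GGHS} for polynomial features in every dimension $d=J+1$, with no assumption on the signals.

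\begin{remark}
The theorem fails for several neighbouring classes. For linear functions of two variables see \S\ref{sec:reality}. Linear functions of one variable \emph{clipped} to $[-1,1]$ realize all threshold patterns on $2^N$ points, so Reality forces linear regret by binary search. The same happens for the rational functions $x/(x+b)$, $b>0$, on a sufficiently lacunary set of positive signals.
\end{remark}

\section{An on-line net}\label{sec:net}

This section proves Proposition~\ref{prop:net}. An encoder who knows $P$ will send occasional messages to a decoder who sees only the $z_n$, and $\mathcal D$ will be indexed by the possible transcripts. Building experts from a few hints is a device of \cite{BPS}, and $\mathcal D$ is a variant of the sequential covers of \cite{RST}. The difficulty here is that positions and scales range over unbounded sets, so they can only be described relative to points already seen.

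Constant polynomials are served by $O(\epsilon^{-2})$ constant decoders, so let $P$ be non-constant. Put
\[
 g:=P+2,\qquad E:=\{z\in\mathbb C:|P(z)|\le1\},
\]
so that $1\le|g|\le3$ on $E$. A \emph{zero} will mean a zero of $g$, counted with multiplicity. Let $Q=2^q$ be the least power of $2$ exceeding $C_*\epsilon^{-2}$, where $C_*$ is a large universal constant, and let $\Lambda:=q^2$. It suffices to approximate $g$ on $E$ to within $O(\Lambda/Q)$, with an implied constant that does not depend on $C_*$.

Let $\Omega:=\{|g|<e^\Lambda\}$. For $z\in\Omega$ let $\rho(z)$ be the distance from $z$ to $\partial\Omega$, and let $d(z)$ be the smaller of $\rho(z)$ and the distance from $z$ to the nearest zero. Both are bounded away from $0$ on $E$.

\subsection*{Two analytic estimates}

Dyadic squares are half-open and have sides $2^j$, $j\in\mathbb Z$. The letter $\ell$ always denotes such a side. The \emph{window} $W(p,\ell)$ is the union of the dyadic square of side $\ell$ containing $p$ and its eight neighbours. It contains the open disk $D(p,\ell)$ and is contained in $D(p,3\ell)$.

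\begin{lemma}\label{lem:local}
Let $p\in E$ and $\ell\le\rho(p)/10$. Then $W:=W(p,\ell)$ contains at most $2\Lambda$ zeros, and for $|z-p|\le\ell/2$
\begin{equation}\label{eq:local}
 g(z)=g(p)\,e^{f(z)}\prod_{\text{zeros }a\in W}\frac{z-a}{p-a},
 \qquad |f(z)|\le C\Lambda\frac{|z-p|}{\ell},
\end{equation}
with $f$ analytic. In particular,
\begin{equation}\label{eq:flat}
 g(z)/g(p)=1+O(\Lambda/Q)\quad\text{if } p\in E \text{ and } |z-p|\le d(p)/Q .
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho:=\rho(p)$. We have $|g/g(p)|\le e^\Lambda$ on $D(p,\rho)$. By Jensen's formula at most $\Lambda/\ln2$ zeros satisfy $|a-p|\le\rho/2$. By Landau's lemma (\cite{Tit}, \S3.9, Lemma~$\alpha$), the same bound on $|g/g(p)|$ implies
\[
 \biggl|\frac{g'(z)}{g(z)}-\sum_{|a-p|\le\rho/2}\frac1{z-a}\biggr|\le\frac{C\Lambda}\rho
 \quad\text{for }|z-p|\le\rho/4 .
\]
When $|z-p|\le\ell/2$, each term with $a\notin W$ is at most $2/\ell$ in absolute value. Hence $|f'|\le C\Lambda/\ell$, and $f(p)=0$. For (\ref{eq:flat}) take $\ell\in(d(p)/20,d(p)/10]$, so that $W$ contains no zeros.
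\end{proof}

\begin{lemma}\label{lem:area}
The integral of $\rho^{-2}$ over $\{\ln|g|<\Lambda/2\}$ with respect to area is at most $16\pi J/\Lambda$.
\end{lemma}

\begin{proof}
We use the classical length--area method. By the maximum principle the components of $\Omega$ are simply connected. Give each its hyperbolic metric of curvature $-1$. By Koebe's theorem the density $\lambda$ of this metric is at least $1/(2\rho)$. Put $u:=\ln|g|$, and for $t<\Lambda$ let $A(t)$ be the hyperbolic area of $\{u<t\}$. In the hyperbolic plane the area of a Jordan domain does not exceed its perimeter. So for all but finitely many $t$,
\[
 A(t)^2\le\biggl(\int_{u=t}\lambda\,|dz|\biggr)^2
 \le\int_{u=t}\frac{\lambda^2}{|\nabla u|}\,|dz|\int_{u=t}|\nabla u|\,|dz|
 =A'(t)\cdot2\pi\deg g ,
\]
by the coarea formula and the argument principle. Integrating $A'/A^2\ge1/(2\pi J)$ over $(\Lambda/2,\Lambda)$ gives $A(\Lambda/2)\le4\pi J/\Lambda$.
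\end{proof}

\subsection*{Cutting $E$ into pieces}

\begin{lemma}\label{lem:pieces}
The set $E$ can be partitioned into at most $3J$ \emph{narrow} and at most $CJ/q$ \emph{wide} pieces. Each piece has a side $\ell$ such that $\rho\ge10\ell$ and $d\ge\ell/Q^4$ on the piece, and the diameter of the piece is at most $\tau\ell$. Here $\tau:=1/Q$ for narrow and $\tau:=1/4$ for wide pieces.
\end{lemma}

\begin{proof}
These properties pass to subsets, so a covering suffices. Call $z\in E$ \emph{shallow} if $d(z)\ge\rho(z)/Q^4$, and \emph{deep} otherwise.

\emph{Shallow points.} Choose a maximal family of shallow points $p_i$ for which the disks $D(p_i,\rho_i/1000)$, $\rho_i:=\rho(p_i)$, are disjoint. Since $\rho$ is $1$-Lipschitz, each shallow point lies within $\rho_i/400$ of some $p_i$. The shallow points that do so form a wide piece, with the side $\ell_i\in(\rho_i/40,\rho_i/20]$. We have to count these pieces.

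If a point $a$ lies in $W(p_i,\ell_i)$, then $D(p_i,\rho_i/1000)$ has radius at least $\rho(a)/2000$ and is contained in $D(a,\rho(a))$. So $a$ lies in at most $C$ of these windows, and at most $CJ/q$ of them contain more than $q/20$ zeros. For any other $i$, and a small universal $c\le1/1000$, (\ref{eq:local}) gives on $D(p_i,c\rho_i)$
\[
 \ln|g|\le\ln3+\frac\Lambda{10}+\frac q{20}\ln(1+cQ^4)<\frac\Lambda2 .
\]
These disks are disjoint, and each contributes at least $\pi c^2/4$ to the integral in Lemma~\ref{lem:area}. So there are at most $CJ/\Lambda$ of them.

\emph{Deep points.} For a deep point $z$ fix a nearest zero $a$, and put $r:=|z-a|=d(z)$. We cover the deep points by at most $3J$ sets $B$ of deep points with
\begin{equation}\label{eq:narrow}
 \operatorname{diam}B\le27Q^2d_B,\qquad d_B:=\inf_Bd .
\end{equation}
This is enough: the side $\ell\in[27Q^3d_B,54Q^3d_B)$ has the required properties, because $\rho>Q^4d$ on $B$ and $Q$ is large.

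Suppose first that some zero $b$ has $D:=|a-b|\in[r/Q,Qr]$. List the distinct zeros as $a_1,a_2,\ldots$ so that each is as far as possible from the set of its predecessors. Let $\delta_i$ be this distance, so that $\infty=\delta_1\ge\delta_2\ge\cdots$. (This ordering, like the compressed quadtree used below, is standard in computational geometry; see \cite{HP}.) Every zero is at distance less than $D/4$ from some $a_j$ with $\delta_j\ge D/4$. Choose such points for $a$ and for $b$. They are distinct and less than $3D/2$ apart. So the later of the two, say $a_i$, satisfies $D/4\le\delta_i<3D/2$ and $|a_i-a|\le5D/4$. Consequently
\[
 |z-a_i|\le9Q\delta_i,\qquad d(z)\ge\frac{2\delta_i}{3Q}.
\]
For each $i\ge2$ the deep points satisfying these two inequalities form a set that obeys (\ref{eq:narrow}). There are fewer than $J$ such sets.

Now suppose that there is no such $b$. Let $S(z)$ be the set of zeros at distance less than $r/Q$ from $a$. All other zeros are at distance more than $Qr$ from $a$. Let $z'$ be another point of this kind, with $a'$ and $r'\ge r$. If $S(z)$ meets $S(z')$, every element of $S(z)$ is within $3r'/Q$ of $a'$, and so $S(z)\subseteq S(z')$. Thus the sets $S(z)$ are nested or disjoint, and there are at most $2J$ of them.

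Group the points by the value of $S(z)$. If $S(z)=S(z')$ and $r\le r'$, then $|z-z'|\le3r'$. For $\ell\in(Qr'/8,Qr'/4]$ we have $\ell\le\rho(z')/10$, and the zeros in $W(z',\ell)$ are exactly those of $S(z)$. Each of them is within $(1+1/Q)r$ of $z$ and at least $r'$ away from $z'$. By (\ref{eq:local}) with $p:=z'$,
\[
 \frac13\le\left|\frac{g(z)}{g(z')}\right|
 \le e^{C\Lambda/Q}\left(1+\frac1Q\right)^{2\Lambda}\frac r{r'}\le\frac{2r}{r'} .
\]
Hence $r'\le6r$, and each group $B$ has diameter at most $18d_B$.
\end{proof}

\subsection*{Charts}

Consider a piece, with its $\ell$ and $\tau$, and a point $p$ in it. Divide $W:=W(p,\ell)$ into \emph{cells}, the dyadic squares of side $\ell/Q^5$. For a zero $a\in W$ let $\hat a$ be the centre of its cell. Let $\hat g_p$ be $g(p)$ rounded to the lattice $Q^{-1}\mathbb Z[i]$.

We also need a polynomial $\hat f$ with $|f-\hat f|\le C\Lambda/Q$ for $|z-p|\le\tau\ell$, where $f$ is as in (\ref{eq:local}). For a narrow piece take $\hat f:=0$. For a wide piece expand $f$ in powers of $w:=2(z-p)/\ell$. By Cauchy's inequalities the coefficients are $O(\Lambda)$, and we need only $|w|\le1/2$. So it suffices to keep $q$ terms and round their coefficients to $Q^{-1}\mathbb Z[i]$. This takes $O(q^2)$ bits.

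The \emph{chart} of the piece based at $p$ is the function
\[
 \hat g(z):=\hat g_p\,e^{\hat f(z)}\prod_{a\in W}\frac{z-\hat a}{p-\hat a}
\]
on the domain
\[
 \Bigl\{z:\ |z-p|\le\tau\ell,\ \ |z-\hat a|\ge\frac{\ell}{2Q^4}\text{ for all zeros }a\in W\Bigr\}.
\]
By Lemma~\ref{lem:pieces} the domain contains the piece, and in particular $p$. On the domain each ratio $(z-a)/(z-\hat a)$ is within $2/Q$ of $1$, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:chart}
 \hat g(z)/g(z)=1+O(\Lambda/Q).
\end{equation}
The chart and its domain are both determined by $p$, $\ell$, $\tau$, $\hat g_p$, $\hat f$ and the number of zeros in each cell.

\subsection*{The code}

The decoder keeps a list of charts and a list of \emph{anchors}, which are past points $p$ together with their values $\hat g_p$. In round $n$ it first reads the message, if there is one. If $z_n$ lies in the domain of a listed chart, it outputs $\hat g(z_n)-2$ for the first such chart. Otherwise it outputs $\hat g_p-2$ for the nearest anchor $p$, or $0$ if there are no anchors.

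The encoder is silent if $z_n\notin E$, if the piece containing $z_n$ already has a chart, or if some anchor is within $d(z_n)/Q$ of $z_n$. In all other cases it makes $z_n$ an anchor by sending $\hat g_{z_n}$. If the piece already contained an anchor, it also sends the chart of the piece based at $z_n$. Each piece therefore causes at most two messages.

The output is accurate whenever $z_n\in E$. If a chart is used, this is (\ref{eq:chart}). If not, the piece of $z_n$ has no chart, so the nearest anchor (possibly $z_n$ itself) is within $d(z_n)/Q$ of $z_n$, and (\ref{eq:flat}) applies.

It remains to transmit $\ell$ and the cell counts. When a chart is sent, let $D$ be the distance from $z_n$ to the nearest earlier anchor. The decoder knows $D$. The encoder is not silent and the piece contains an earlier anchor, so
\[
 \ell/Q^5\le d(z_n)/Q<D\le\ell .
\]
This leaves $5q$ possible values of $\ell$. Once it is told which, the decoder knows $W$.

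Sending the cell counts afresh for each window would be too expensive, since a zero may lie in many windows. Call a dyadic square a \emph{fork} if at least two of its four children contain zeros. Different forks contain different sets of zeros. These sets are nested or disjoint, and each has at least two distinct elements. So there are fewer than $J$ forks in the whole plane.

The \emph{record} of a dyadic square consists of the number of zeros in it and, if this number is positive, the relative position of one subsquare $5q$ generations below it that contains a zero. For a square inside a window a record takes $O(q)$ bits, by Lemma~\ref{lem:local}. With each chart the encoder sends the records of the nine squares forming $W$. It also reports every fork that is contained in one of these squares, is larger than a cell, and \emph{has not been reported before}. A report gives the position of the fork in $W$ and the records of its four children, and takes $O(q)$ bits.

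The decoder now knows all forks between the nine squares and the cells. Going down from the nine squares, it finds for each square the number of zeros in it and, if there are any, one occupied cell inside it. For the children of a fork it reads both from their records. If an occupied square is not a fork, all its zeros lie in the child that contains the known occupied cell. In this way the decoder recovers the count of every cell.

In total there are at most $C_1J$ messages, for a universal integer $C_1$. Written in a self-delimiting form, they take $O(q)$ bits per piece, $O(q)$ bits per fork, and a further $O(q^2)$ bits per wide piece. This is $O(Jq)$ bits in all. A decoder is specified by this string and by the set of rounds in which messages arrive; let it output $0$ if the specification is invalid. Therefore
\[
 \ln|\mathcal D|\le CJq+\ln\binom{N+C_1J}{C_1J}
 \le CJ\left(\ln\frac1\epsilon+\ln\left(1+\frac NJ\right)\right),
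\]
and Proposition~\ref{prop:net} is proved.

\section{Two strategies for Reality}\label{sec:reality}

The first lower bound is standard (cf.\ \cite{V01}, and \cite{GGHS} for this proof).

\begin{lemma}\label{lem:cube}
Suppose that the restrictions of the rules in $\mathcal A$ to some $d\le N$ points include the cube $[-\alpha,\alpha]^d$, $0<\alpha\le1$. Then $R_N(\mathcal A)\ge cd\ln(1+\alpha^2N/d)$.
\end{lemma}

\begin{proof}
Draw $\theta_1,\ldots,\theta_d$ independently from the density $\frac2\alpha\cos^2(\pi\theta/\alpha)$ on $[-\alpha/2,\alpha/2]$, whose Fisher information is $4\pi^2/\alpha^2$. Present the $j$th point $\lfloor N/d\rfloor$ times, with independent observations $\pm1$ of mean $\theta_j$. Each observation has Fisher information at most $4/3$. After $t$ presentations, Predictor's expected excess loss over the rule with values $\theta_j$ is $\mathbb E(\mu-\theta_j)^2$. By the van Trees inequality \cite{GL} it is at least $(4t/3+4\pi^2/\alpha^2)^{-1}$. Sum over $t$ and $j$.
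\end{proof}

From now on $\X$ is the torus $(\R/2\pi\mathbb Z)^m$, and $\TT_J$ is the space of real trigonometric polynomials of degree at most $J$ in each variable. Let $\Gamma_M\subset\X$ be the grid of step $2\pi/M$, with $M^m$ nodes. For $v\in\Gamma_M$ put
\[
 \Phi_v(x):=\prod_{j=1}^m\Phi\bigl(x^{(j)}-v^{(j)}\bigr),\qquad
 \Phi(t):=\left(\frac{\sin(Mt/2)}{M\sin(t/2)}\right)^2 .
\]
These Fej\'er kernels lie in $\TT_M$, are non-negative and sum to $1$, and $\Phi_v(v)=1$. Hence every function on $\Gamma_M$ extends to an element of $\TT_M$ with the same uniform norm.

The second lower bound runs a planar game near every node. That the planar game forces linear regret is known \cite{CQRZ} (see also \cite{Kot}). We need a version that controls the norm of the competitor.

\begin{lemma}\label{lem:plane}
Let $m\ge2$ and let $M,T\ge1$ be integers. The class $\mathcal A:=\{P\in\TT_{2M}:\|P\|_\infty\le5^T\}$ has $R_N(\mathcal A)\ge\frac13\min(N,M^mT)$.
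\end{lemma}

\begin{proof}
For $u_i\in\R^2$ let $\theta_t$ minimize
\[
 \Psi_t(\theta):=|\theta|^2+\sum_{i\le t}(y_i-\langle\theta,u_i\rangle)^2,
 \qquad\text{and put}\quad V_t:=I+\sum_{i\le t}u_iu_i^\top .
\]
Reality chooses $u_t$ orthogonal to $\theta_{t-1}$ with $u_t^\top V_{t-1}^{-1}u_t=1$, and then $y_t=\pm1$ with $y_t\mu_t\le0$. Predictor loses at least $1$, whereas
\[
 \min\Psi_t-\min\Psi_{t-1}
 =\min_\eta\bigl(\eta^\top V_{t-1}\eta+(y_t-\langle\eta,u_t\rangle)^2\bigr)=\tfrac12 .
\]
So after $t$ rounds both the loss of $\theta_t$ and $|\theta_t|^2$ are at most $t/2$. Since $u_tu_t^\top\preceq V_{t-1}$, we also have $V_t\preceq2^tI$ and $|u_t|^2\le2^{t-1}$.

Reality plays this game for $T$ rounds at each node in turn, stopping after $n:=\min(N,M^mT)$ rounds in all. Put $\delta:=4^{-T}$. At the node $v$ she presents the vector $u$ as the signal
\[
 x:=v+M^{-1}\bigl(\arcsin\delta u^{(1)},\arcsin\delta u^{(2)},0,\ldots,0\bigr).
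\]
Let $\theta_v$ be the final minimizer at $v$ (zero if $v$ is not visited), and set
\[
 P(x):=\delta^{-1}\sum_v\Phi_v(x)\bigl(\theta_v^{(1)}\sin Mx^{(1)}+\theta_v^{(2)}\sin Mx^{(2)}\bigr).
\]
Then $P\in\TT_{2M}$ and $\|P\|_\infty\le4^T\sqrt T\le5^T$. At the signal above, $P(x)=\sum_{v'}\Phi_{v'}(x)\langle\theta_{v'},u\rangle$. Since $\Phi(t)\ge\cos^2Mt$ for $|Mt|\le\pi/2$, we have $\Phi_v(x)\ge1-\delta^2|u|^2$. Therefore
\[
 |P(x)-\langle\theta_v,u\rangle|\le\delta^2\sqrt{2T}\,|u|^3<0.1 .
\]
By the triangle inequality $L_n(P)\le(2^{-1/2}+0.1)^2n\le2n/3$, while Predictor loses at least $n$.
\end{proof}

\section{Analytic rules of large norm}\label{sec:norm}

Let $\FF$ be a Banach space continuously embedded in $C(\X)$ and containing all trigonometric polynomials. We say that $\FF$ has \emph{order} $\beta>0$ if, for all $J\ge1$, $F\in\FF$ and $P\in\TT_J$,
\begin{equation}\label{eq:order}
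 \dist(F,\TT_J)\le Ce^{-cJ^\beta}\|F\|_\FF,\qquad
 \|P\|_\FF\le Ce^{CJ^\beta}\|P\|_\infty ,
\end{equation}
where the distance is the uniform one. The space $A_h$ of functions with a bounded analytic continuation to $\{\max_j|\operatorname{Im}z^{(j)}|<h\}$, which for $m=1$ is the space of \cite{V06}, \S9, has order $1$. The reproducing kernel Hilbert space of a periodized Gaussian kernel has order $2$. Both facts follow from the usual estimates of Fourier coefficients. For real $J>0$ put
\[
 \psi_N(J):=\begin{cases}J\ln(1+N/J)&\text{if }m=1,\\ \min(N,J^{m+\beta})&\text{if }m\ge2.\end{cases}
\]
This function is non-decreasing in $J$, is at most $N$, and satisfies $\psi_N(2J)\le C\psi_N(J)$.

\begin{theorem}\label{thm:norm}
If $\FF$ has order $\beta$, then, uniformly in $r\ge2$ and $N\ge1$,
\[
 R_N(rU_\FF)\asymp\psi_N\bigl(\ln^{1/\beta}(rN)\bigr).
\]
\end{theorem}

\begin{proof}
Put $L:=\ln(rN)$ and $J:=L^{1/\beta}$.

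\emph{Upper bound.} By (\ref{eq:order}), every $F\in rU_\FF$ is within $1/N$ of some $P\in\TT_{J'}$, where $J'\le CJ$ and $\|P\|_\infty\le Cr$. Our predictions will lie in $[-1,1]$, so we may assume $L_n(F)\le4N$. Then changing $F$ by at most $2/N$ increases its loss by at most $12$. For $m=1$ apply Theorem~\ref{thm:poly}. For $m\ge2$ mix a $1/N$-net for these polynomials, which can be taken of size $(CrN)^{(2J'+1)^m}$, and recall that $R_N\le N$.

\emph{Lower bound.} If $L$ is bounded, so is $N$, and Lemma~\ref{lem:cube} with $d=1$ suffices. So let $L$ be large. By (\ref{eq:order}) there is an integer $M\asymp J$ such that $rU_\FF$ contains all $P\in\TT_{2M}$ with $\|P\|_\infty\le A:=re^{-L/8}$.

If $r\le N$, then $A\ge N^{-1/8}$ and $M^m\le N^{1/4}$. Lemma~\ref{lem:cube} on $\Gamma_M$, with $\alpha:=N^{-1/8}$, gives the lower bound $cM^m\ln N\ge cJ^mL\ge c\psi_N(J)$.

If $r>N$, then $A\ge e^{3L/8}$. For $m=1$ use Lemma~\ref{lem:cube} with $\alpha:=1$ and $d:=\min(M,N)$. For $m\ge2$ use Lemma~\ref{lem:plane} with $T:=\lfloor\log_5A\rfloor\asymp J^\beta$.
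\end{proof}

\subsection*{Comparison with metric entropy}

For $A_h$ on the circle, \cite{V06}, \S8, gives the regret term $O(\ln^2(rN))$, which is $o(N)$ when $\ln r=o(\sqrt N)$. The true order is
\[
 \ln(rN)\,\ln\left(1+\frac N{\ln(rN)}\right),
\]
which is $o(N)$ exactly when $\ln r=o(N)$. For $m\ge2$, on the other hand, mixing a net is optimal for every norm. The two regimes cannot be told apart by keeping the competitor fixed, since then the order is $\ln^{m+1}N$ for all $m$.

\section{Domination}\label{sec:domination}

Let $\CC^s$, $s>0$, be the H\"older--Zygmund space on $\X$. By the theorems of Jackson and Bernstein it can be normed by
\[
 \|G\|_s:=\max\Bigl(\|G\|_\infty,\ \sup_{J\ge1}J^s\dist(G,\TT_J)\Bigr).
\]
Its unit ball is denoted $U_s$. Note that $\|P\|_s\le J^s\|P\|_\infty$ for $P\in\TT_J$. Put
\[
 \gamma(a,s):=\max\left(\frac a{a+2s},\,1-\frac sa\right).
\]
The first term is the larger when $s>a/2$.

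We recall the known rates. For a class with values in $[-1,1]$ and uniform metric entropy $\HH_\epsilon$, and for $0<\delta<\epsilon\le1$, the minimax regret is at most $C(\HH_\epsilon+\delta N+\sqrt N\int_\delta^\epsilon\sqrt{\HH_t}\,dt)$ (\cite{RS}, proof of Theorem~1). Apply this to the ball $rU_s$ clipped to $[-1,1]$, for which $\HH_\epsilon\le C(r/\epsilon)^{m/s}$ (see \cite{V06}, \S6). For $r\ge1$ we get
\begin{equation}\label{eq:holder}
 R_N(rU_s)\le\begin{cases}C(r^2N)^{m/(m+2s)}&\text{if }s>m/2,\\ CrN^{1-s/m}&\text{if }s<m/2.\end{cases}
\end{equation}
For $r=1$ this is tight, so that $R_N(U_s)\asymp N^{\gamma(m,s)}$ for $s\ne m/2$. Indeed, $U_s$ takes arbitrary values in $[-M^{-s},M^{-s}]$ on $\Gamma_M$. Use Lemma~\ref{lem:cube} with $M\asymp N^{1/(m+2s)}$, or present each of $M^m\asymp N$ nodes once with $y_n=\pm1$, $y_n\mu_n\le0$.

Domination was left informal in \cite{V06}, and we now define it. Let $\FF$ be a Banach space continuously embedded in $C(\X)$. For $F\in\FF$ put $\phi(F):=2\max(1,\|F\|_\FF)$ and
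\[
 \pen_N(F):=R_N\bigl(\phi(F)U_\FF\bigr)+\log\log\phi(F)+1 .
\]
The last two terms pay for not knowing the norm, as in \cite{V06}, Theorem~3. A strategy $\sigma$ is \emph{$\kappa$-optimal for $\FF$} at horizon $N$ if it guarantees
\begin{equation}\label{eq:optimal}
 L_n(\sigma)\le L_n(F)+\kappa\pen_N(F)\quad\text{for all $n\le N$ and $F\in\FF$.}
\end{equation}
There is a $12$-optimal strategy: take strategies within $1$ of minimax for the balls $2^iU_\FF$, $i\ge1$, and mix them with weights $1/(i(i+1))$.

Fix any $\kappa\ge30$; its value will affect only constants. The \emph{inherited regret} $I_N(\FF,s)$ is the supremum of the regret against $U_s$ over all strategies that are $\kappa$-optimal for $\FF$ at horizon $N$. It is the best guarantee for $U_s$ that follows from optimality for $\FF$, and it is at least $R_N(U_s)$. We say that $\FF$ \emph{dominates} $\CC^s$ if $I_N(\FF,s)=O(R_N(U_s))$.

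\subsection*{General bounds on the inherited regret}

In \cite{V06} a rule is replaced by one approximation from $\FF$, and the error $\epsilon$ costs $\epsilon N$. Since (\ref{eq:optimal}) holds for all $F$ at once, we may average it over a random approximation that is almost unbiased, and pay for the variance instead. We use a single-term estimator of the kind known in multilevel Monte Carlo \cite{RG}. As a result, the strategy obeys a chaining bound whether or not it performs any chaining.

\begin{lemma}\label{lem:upper}
Let $2\le w_0\le w_1\le\cdots$ be a fixed sequence with $\liminf w_{k+1}/w_k>2^s$ and $\|P\|_\FF\le w_k\|P\|_\infty$ for $P\in\TT_{2^k}$. Let $0\le k_0\le k_1$ and the numbers $b_k$, which may all depend on $N$, satisfy
\begin{equation}\label{eq:hyp}
 R_N(rU_\FF)\le C\left(b_k+\frac{Nr^2}{w_k^2}\right),\qquad 1+\log\log w_k\le Cb_k
\end{equation}
for $r\ge2$ and $k_0\le k\le k_1$. Then
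\begin{equation}\label{eq:chain}
 I_N(\FF,s)\le C\biggl(b_{k_0}+N2^{-2k_0s}+\sum_{k_0<k\le k_1}2^{-ks}\sqrt{Nb_k}+N2^{-k_1s}\biggr).
\end{equation}
\end{lemma}

\begin{proof}
Let $G\in U_s$, let $G_k$ be a best approximation to $G$ from $\TT_{2^k}$, and put $\Delta_k:=G_k-G_{k-1}$, with $G_{-1}:=0$. Then $\|\Delta_k\|_\infty\le C2^{-ks}$. Since $w_k2^{-ks}$ eventually grows at least geometrically,
\begin{equation}\label{eq:Gk}
 \phi(G_k)\le Cw_k2^{-ks}.
\end{equation}
We have $\log\log\phi\le\log\log w_k+\phi^2/w_k^2$, so (\ref{eq:hyp}) gives
\begin{equation}\label{eq:pen}
 \pen_N(F)\le C\bigl(b_k+N\phi(F)^2/w_k^2\bigr),\qquad k_0\le k\le k_1 .
\end{equation}

For $k_0<k\le k_1$ put
\[
 p_k:=\min\Bigl((2^s-1)2^{-(k-k_0)s},\ 2^{-ks}\sqrt{N/b_k}\Bigr),
\]
so that $\sum p_k\le1$. Let $F$ equal $G_{k_0}+\Delta_k/p_k$ with probability $p_k$, and $G_{k_0}$ with the remaining probability. Then $\mathbb EF=G_{k_1}$, and
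\[
 \mathbb EL_n(F)=L_n(G_{k_1})+\sum_{i\le n}\operatorname{Var}F(x_i)
 \le L_n(G)+5N2^{-k_1s}+CN\sum_k\frac{2^{-2ks}}{p_k}.
\]
In the $k$th event $\phi(F)/w_k\le C(2^{-k_0s}+2^{-ks}/p_k)$, by (\ref{eq:Gk}). Use (\ref{eq:pen}) with this $k$, and with $k_0$ in the remaining event:
\[
 \mathbb E\pen_N(F)\le C\biggl(b_{k_0}+N2^{-2k_0s}+\sum_k\Bigl(p_kb_k+N\frac{2^{-2ks}}{p_k}\Bigr)\biggr).
\]
By the choice of $p_k$, the $k$th summand is at most $2\cdot2^{-ks}\sqrt{Nb_k}+CN2^{-(k+k_0)s}$. It remains to take the expectation in (\ref{eq:optimal}).
\end{proof}

We will mostly use the following case. Let $s\ne a/2$, $k_0:=\lfloor\frac{\log N}{a+2s}\rfloor$ and $k_1:=\lfloor\frac{\log N}a\rfloor$. Summing a geometric progression in (\ref{eq:chain}) shows that, for $B\ge1$,
\begin{equation}\label{eq:power}
 b_k\le B2^{ka}\ \ (k_0\le k\le k_1)\quad\Longrightarrow\quad I_N(\FF,s)\le CBN^{\gamma(a,s)} .
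\end{equation}

For lower bounds we need a strategy that is no better than its guarantee.

\begin{lemma}\label{lem:lower}
Let $N\ge2$ and $n:=\lfloor N/2\rfloor$. For any data $x_1,y_1,\ldots,x_n,y_n$ and any $G\in U_s$,
\[
 I_N(\FF,s)\ge\Theta-L_n(G),\qquad\text{where }\ \Theta:=\inf_{F\in\FF}\bigl(L_n(F)+\pen_N(F)\bigr).
\]
\end{lemma}

\begin{proof}
Extend the data to a script of length $N$ by repeating the pair $(x_1,G(x_1))$. Taking $F=0$ shows that $\Theta\le n+N+1\le4(N-n)$. While Reality follows the script, let Predictor announce the scripted $y_i$ for $i\le n$, and $y_i+\sqrt{\Theta/(N-n)}$ for $i>n$. After the first round in which she deviates, he starts a $12$-optimal strategy afresh.

Before a deviation he loses nothing in the first $n$ rounds, and at most $\Theta\le L_n(F)+\pen_N(F)$ in the later ones. The round of the deviation costs at most $16$. So the strategy is $29$-optimal. On the script its regret to $G$ is $\Theta-L_n(G)$.
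\end{proof}

\subsection*{From analytic classes to H\"older classes}

\begin{theorem}\label{thm:inherit}
Let $\FF$ have order $\beta$, and let $N\to\infty$. If $m=1$,
\[
 I_N(\FF,s)\asymp\begin{cases}N^{1-s}&\text{for }s<1/2,\\[2pt]
 N^{\frac1{1+2s}}(\ln N)^{\frac{2s}{1+2s}}&\text{for }s>1/2.\end{cases}
\]
If $m\ge2$ and $s\ne(m+\beta)/2$, then $I_N(\FF,s)\asymp N^{\gamma(m+\beta,s)}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $w_k:=Ce^{C2^{k\beta}}$ from (\ref{eq:order}) and $b_k:=\psi_N(2^k)$. Condition (\ref{eq:hyp}) holds whenever $N^c\le2^k\le N$: use Theorem~\ref{thm:norm} for $r\le w_k$, and $R_N\le N$ for $r>w_k$. For $m\ge2$ apply (\ref{eq:power}) with $a:=m+\beta$.

For $m=1$ take $2^{k_0}\asymp(N/\ln N)^{1/(1+2s)}$ and $2^{k_1}\asymp N$. The first two terms in (\ref{eq:chain}) have order $N^{1/(1+2s)}(\ln N)^{2s/(1+2s)}$, and the last has order $N^{1-s}$. The summands are $2^{k(1/2-s)}\sqrt{N\ln(1+N2^{-k})}$. Their sum has the first of these orders if $s>1/2$ and the second if $s<1/2$.

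\emph{Lower bound.} Let $J$ be an integer with $N^c\le J\le N/8$, and let $n:=\lfloor N/2\rfloor$. Put $r:=e^{c'J^\beta}$, with $c'$ so small that $\dist(F,\TT_{J-1})\le1/N$ for all $F\in rU_\FF$ when $N$ is large. By Theorem~\ref{thm:norm} we can choose $\alpha\in(0,1]$ with
\[
 c\psi_N(J)\le n\alpha^2/2\le R_N(rU_\FF).
\]
Put $\eta:=\min(\alpha,J^{-s})$, and apply Lemma~\ref{lem:lower} to
\[
 x_i:=(2\pi i/n,0,\ldots,0),\qquad y_i:=\alpha\cos Jx_i^{(1)},\qquad G(x):=\eta\cos Jx^{(1)} .
\]
On these signals the vector $(y_i)$ has squared length $n\alpha^2/2$ and is orthogonal to $\TT_{J-1}$. So $L_n(F)\ge n\alpha^2/2-1$ for $F\in rU_\FF$, while $\pen_N(F)\ge n\alpha^2/2$ for all other $F$. Since $L_n(G)=n(\alpha-\eta)^2/2$,
\[
 I_N(\FF,s)\ge\frac{n\alpha\eta}2-1
 \ge c\min\Bigl(\psi_N(J),\ J^{-s}\sqrt{N\psi_N(J)}\Bigr)-1 .
\]
For $m=1$ take $J\asymp(N/\ln N)^{1/(1+2s)}$ or $J\asymp N$. For $m\ge2$ take $J\asymp N^{1/(m+\beta+2s)}$ or $J\asymp N^{1/(m+\beta)}$.
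\end{proof}

For $A_h$ on the circle, \cite{V06}, \S9, obtains the rate $N^{2/(s+2)}$. Lemma~\ref{lem:upper} with the entropy bound $\ln^2(rN)$ would give the exponent $\gamma(2,s)=\gamma(1,s/2)$, so half of the smoothness would still be lost. It is Theorem~\ref{thm:poly} that removes the loss. For $m\ge2$ a loss is real: since $\gamma(m+\beta,s)=\gamma(m,\frac m{m+\beta}s)$, exactly the fraction $\beta/(m+\beta)$ of the smoothness is lost. For Lipschitz functions on the circle, for example, the exponent falls from $2/3$ to the minimax value $1/3$.

\subsection*{Can one space dominate all H\"older classes?}

\begin{theorem}\label{thm:super}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $s<S$ and neither equals $m/2$, then $\CC^S$ dominates $\CC^s$.
\item[(b)] For every sequence $\omega_N\to\infty$ there is a Hilbert space $\FF$ such that $I_N(\FF,s)=O(\omega_NR_N(U_s))$ for all $s\ne m/2$.
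\item[(c)] If a Banach space $\FF$ continuously embedded in $C(\X)$ dominates $\CC^s$ for some $s>m/2$, then $R_N(U_\FF)$ grows at least as a positive power of $N$, and $\FF$ fails to dominate $\CC^S$ for all sufficiently large $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $w_k:=2^{kS+1}$. If $S>m/2$, then (\ref{eq:holder}) and the inequality
\[
 (r^2N)^{m/(m+2S)}\le2^{km}+Nr^22^{-2kS}
\]
give (\ref{eq:hyp}) with $b_k:=2^{km}$. Apply (\ref{eq:power}). If $S<m/2$, a single approximation suffices, as in \cite{V06}. Take $F:=G_k$ with $2^k\asymp N^{1/m}$. By (\ref{eq:holder}) and (\ref{eq:Gk}), both $\pen_N(F)$ and $L_n(F)-L_n(G)$ are at most $CN^{1-s/m}$.

(b) Put $S_k:=\max(m,\inf_{N\ge2^k}\omega_N)$, which is non-decreasing and tends to infinity. Put $w_0:=2$ and $w_k:=2^{S_k}w_{k-1}$. For $\xi\in\mathbb Z^m$ let $w(\xi):=w_k$, where $k\ge0$ is least with $\|\xi\|_\infty\le2^k$. Define $\|F\|_\FF^2:=\sum_\xi w(\xi)^2|\hat F(\xi)|^2$. Then $\|P\|_\FF\le w_k\|P\|_\infty$ on $\TT_{2^k}$, and $\FF$ has the continuous reproducing kernel $\sum_\xi w(\xi)^{-2}e^{i\langle\xi,x-x'\rangle}$.

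For each $\lambda>0$, the kernel strategy of \cite{GKV} has regret to $F$ at most $\lambda\|F\|_\FF^2+\ln\det(I+K/\lambda)$, where $K$ is the kernel matrix of the signals. Take $\lambda:=N/w_k^2$. Since $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices, the second term is at most
\[
 \sum_\xi\ln\left(1+\frac{w_k^2}{w(\xi)^2}\right)
 \le C\sum_{j\le k}2^{jm}\bigl(1+(k-j)S_k\bigr)+C\sum_{j>k}2^{jm}2^{-2m(j-k)}
 \le CS_k2^{km}.
\]
So (\ref{eq:hyp}) holds with $b_k:=S_k2^{km}$. Apply (\ref{eq:power}) with $a:=m$ and $B:=S_{k_1}\le\max(m,\omega_N)$.

(c) Let $M$ range over $2,4,8,\ldots$\,. Let $\alpha(M)$ be the supremum of the $\alpha\ge0$ such that the restrictions of the functions in $U_\FF$ to $\Gamma_M$ include the cube $[-\alpha,\alpha]^{\Gamma_M}$. We show that $\alpha(M)$ decays at most polynomially.

Put $N:=\lceil AM^{m+2s}\rceil$ with $A\ge8$. By domination, $I_N(\FF,s)<BM^m$, where $B=CA^{m/(m+2s)}$. Fix $A$ so large that $4B/A<1/4$. Let
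\[
 \mathcal B:=\{F\in\FF:\pen_N(F)\le BM^m\}.
\]
Take $G\in U_s$ and a probability measure $\nu$ on $\Gamma_M$. Apply Lemma~\ref{lem:lower} to data with $y_i=G(x_i)$ in which each node $v$ occurs at least $\nu(v)N/4$ times. Such data exist because $N/4+M^m\le\lfloor N/2\rfloor$. We obtain $F\in\mathcal B$ with
\[
 \sum_v\nu(v)\bigl(F(v)-G(v)\bigr)^2\le\frac{4BM^m}N\le\frac{4B}AM^{-2s}.
\]
In particular $\mathcal B$ is non-empty. Since $\pen_N$ is a non-decreasing unbounded function of the norm, constant on $U_\FF$, the set $\mathcal B$ is an open or closed ball of finite radius $r\ge1$.

The last sum is linear in $\nu$ and convex in $F$. By the minimax theorem, a single $F\in\mathcal B$ satisfies $|F-G|\le M^{-s}/2$ on $\Gamma_M$. We may take for $G$ any of the functions $\sum_v\pm M^{-s}\Phi_v$. So $\mathcal B$ realizes every pattern of signs on $\Gamma_M$ with margin $M^{-s}/2$. Being convex, its restriction to $\Gamma_M$ includes the cube of that half-side. Thus
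\begin{equation}\label{eq:cube1}
 r\alpha(M)\ge M^{-s}/2 .
\end{equation}

On the other hand, an element of norm $r/2$ lies in $\mathcal B$ and has $\phi\ge r$, so $R_N(rU_\FF)\le BM^m$. Apply Lemma~\ref{lem:cube} to $rU_\FF$ on $\Gamma_{M/2}$, with $\alpha:=\min(1,r\alpha(M/2)/2)$:
\[
 c(M/2)^m\ln\bigl(1+\alpha^2M^{2s}\bigr)\le BM^m .
\]
Hence $\alpha\le CM^{-s}$, and for large $M$ this means $r\alpha(M/2)\le CM^{-s}$. Together with (\ref{eq:cube1}) it gives $\alpha(M)\ge c\,\alpha(M/2)>0$. Therefore $\alpha(M)\ge cM^{-a}$ for some $a>0$ and all $M$.

Now let $N$ be any large horizon. Lemma~\ref{lem:cube} on $\Gamma_M$ with $M\asymp N^{1/(m+2a)}$ gives $R_N(U_\FF)\ge cN^{m/(m+2a)}$. Lemma~\ref{lem:lower} with $G=0$ and $y_i=0$ gives $I_N(\FF,S)\ge R_N(U_\FF)$ for every $S$. For $S>\max(a,m/2)$ this is not $O(R_N(U_S))$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found the following picture for periodic analytic functions of norm at most $r$.
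\begin{enumerate}
\item[(I)] In one variable the minimax regret has order $\ln(rN)\ln(1+N/\ln(rN))$. An optimal strategy is automatically minimax for the H\"older classes: to within a constant for $s<1/2$, and to within the unavoidable factor $(\ln N)^{2s/(1+2s)}$ for $s>1/2$.
\item[(II)] In $m\ge2$ variables the minimax regret has order $\min(N,\ln^{m+1}(rN))$. An optimal strategy is guaranteed the H\"older rates of dimension $m+1$, and nothing better.
\end{enumerate}
The advice of \cite{V06} to prefer small dense classes is thus correct, up to a logarithm, on the circle. In higher dimensions it is correct within the H\"older scale, but analytic classes are too small. No single space dominates the whole scale, and spaces of infinitely differentiable functions with slowly increasing smoothness come arbitrarily close.

Several questions remain open.
\begin{itemize}
\item The strategy of Theorem~\ref{thm:poly} mixes exponentially many decoders. Can the same regret be attained in polynomial time?
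\item We have not tried to find leading constants. For a fixed degree, does the coefficient of $\ln N$ exceed its value $J+1$ for signals known in advance?
\item For $m\ge2$, does every space with polylogarithmic metric entropy lose a power of $N$ on the H\"older classes? Theorem~\ref{thm:inherit} covers only spaces that satisfy (\ref{eq:order}).
\item We have left out the borderline values of $s$, at which (\ref{eq:chain}) acquires an extra logarithm.
\end{itemize}

\end{document}
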